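# The Price of Robustness in Estimating the Number of Sources in Unbalanced Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the number of sources can be protected against unknown noise by adding parameters to the noise model. Fishler and Poor did so for arrays whose sensors have unequal noise levels, and observed in simulations that the protection costs snapshots. How many snapshots it must cost was left open.

This paper determines that cost exactly for large arrays, and for every linear noise model. Each model has an explicit effective number of sensors $\kappa$. A weak source with power $P$ and an isotropic random steering vector is counted from $N$ snapshots by a polynomial-time estimator if $NP^2\kappa>1$. No robust estimator counts it reliably if $NP^2\kappa<1$. For an unbalanced array of $p$ sensors in which strong sources leave $k$ dimensions free, the unknown noise levels typically multiply the required number of snapshots by $k^2/(k^2-p)$. This limit is attained without knowledge of the steering vectors.

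## I. Introduction

### A. Motivation

Wax and Kailath [1] estimated the number of sources from the smallest eigenvalues of the sample correlation matrix. Their method needs spatially white noise, and with enough snapshots it reports any departure from whiteness as additional sources. Fishler and Poor [2] removed this defect for unbalanced arrays by giving each sensor its own unknown noise level. When the noise was in fact white, their estimator needed more snapshots than that of [1]. This raises two questions. How much of the loss is unavoidable? And can an estimator with no multi-dimensional search reduce the loss to that minimum?

Earlier sharp results fall into two groups. The first concerns particular noise models. In white noise, a source separates from the noise eigenvalues at the threshold of Baik, Ben Arous and Péché [3]. This threshold governs source enumeration [4], [5], and no test detects reliably below it [6]. Similar results hold when noise-only training data are available [7], and for two subarrays with mutually uncorrelated noise [8], [9]. In each case, invariance reduces the data to the eigenvalues of a classical random matrix.

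The second group concerns a low-rank matrix observed in Gaussian noise of known, nonuniform covariance. Thresholds and spectral algorithms are available for entrywise variance profiles, chiefly block-constant ones [10]–[13]. Information-theoretic limits are also known for tensor product models [14].

Neither group covers a general noise model. In particular, neither covers an unbalanced array that carries many sources. After those sources are nulled, the unknown noise levels act along $p$ non-orthogonal rank-one matrices, and there is no invariance or block structure to use.

We answer both questions for an arbitrary linear noise model, and then evaluate the answer for unbalanced arrays. The main new step is Lemma 2, which describes what remains of a source after an arbitrary linear family of noise matrices has been projected out. The estimator and the impossibility result both rest on it.

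### B. Problem Formulation

An array of $p$ sensors delivers $N$ independent snapshots $x(t)\sim\mathcal{CN}(0,R_x)$, where

$$R_x=L+\sum_{j=1}^rP_ja_ja_j^H+R_n. \tag{1}$$

The matrix $L\succeq0$ has rank $q_0$ and collects the strong sources; $q_0=0$ is allowed. The remaining $r$ sources are weak, and the number of sources is $q=q_0+r$. To express the absence of prior knowledge, the steering vectors $a_j$ are drawn once, independently, from $\mathcal{CN}(0,I_p)$. The noise correlation matrix $R_n$ is an unknown member of a known linear space.

Put $k=p-q_0$, and let the columns of $U$ be an orthonormal basis of the null space of $L$. The vectors $y(t)=U^Hx(t)$ have correlation matrix

$$R=\Sigma+\sum_{j=1}^rP_jg_jg_j^H,\qquad g_j=U^Ha_j\sim\mathcal{CN}(0,I_k). \tag{2}$$

Here $\Sigma=U^HR_nU$ belongs to a real linear space $\mathcal V$ of Hermitian matrices, of dimension $d$. For an unbalanced array, $\mathcal V=\{U^H\Delta U:\Delta\text{ real diagonal}\}$ and $d\le p$. We first study (2) with $\mathcal V$ known but arbitrary. Section II-B returns to (1), with $U$ and $q_0$ unknown.

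Limits are taken as $k\to\infty$ with $r$ fixed. Writing $C$ for constants, we assume

$$C^{-1}I\preceq\Sigma\preceq CI,\qquad \theta_j:=P_j\sqrt{kN}\le C,\qquad \frac{N}{k\log^4k}\to\infty. \tag{3}$$

The second condition places the weak sources at the scale where detection becomes possible.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, both of matrices and of linear maps on matrices. The inner product is $\langle X,Y\rangle=\operatorname{tr}X^HY$. The notation $X=(1\pm\eta)Y$ means $(1-\eta)Y\preceq X\preceq(1+\eta)Y$. "With high probability" means with probability tending to one.

### C. The Effective Number of Sensors

Choose a basis $B_1,\dots,B_{k^2-d}$ of the Hermitian matrices orthogonal to $\mathcal V$, normalized by $\operatorname{tr}(B_i\Sigma B_j\Sigma)=\delta_{ij}$. Each quadratic form $y^HB_iy$ has mean zero under every admissible noise. We define the *effective number of sensors* by

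$$\kappa=\Big\|\sum_iB_i\otimes\overline{B_i}\Big\|. \tag{4}$$

Three linear maps on $k\times k$ matrices will be used:

$$\mathcal T(X)=\sum_iB_i\operatorname{tr}(B_iX),\qquad \mathcal S(X)=\frac1k\sum_iB_iXB_i,\qquad \mathcal S'(X)=\frac1k\sum_iB_iXB_i^T.$$

They are self-adjoint and do not depend on the choice of basis. We put $\rho=\|\mathcal S\|=\kappa/k$, so that $NP_j^2\kappa=\theta_j^2\rho$. For Hermitian $X$,

$$\langle X,\mathcal TX\rangle=\min_{\Delta\in\mathcal V}\|\Sigma^{-1/2}(X-\Delta)\Sigma^{-1/2}\|_F^2. \tag{5}$$

Thus $\mathcal T$ is the Fisher information left after the noise parameters have been fitted.

**Lemma 1.** *The number $\rho$ is the largest eigenvalue of $\mathcal S$, and $\|\mathcal S'\|\le\rho$. Moreover,*

$$\|\Sigma\|^{-2}\Big(k-\frac dk\Big)\le\kappa\le\|\Sigma^{-1}\|^2\sqrt{k^2-d},\qquad 0\le\operatorname{tr}\Sigma^{-2}-\kappa\le\|\Sigma^{-1}\|^2\sqrt d. \tag{6}$$

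*Proof of Lemma 1:* See Appendix A.

### D. Organization of the Paper

Section II states the thresholds. Section III constructs the estimator that attains them. Section IV evaluates the price of robustness in several noise models, and Section V concludes. The proofs are in the appendices.

## II. The Detection Threshold

### A. General Linear Noise Models

The estimator of Section III uses only the data, the space $\mathcal V$, and a margin $\varepsilon>0$ that may be arbitrarily small.

**Theorem 1.** *Assume (2), (3) and $\liminf\kappa/k>0$. Suppose that each $NP_j^2\kappa$ is either at most $1$ or at least $(1+2\varepsilon)^2$. Then, with high probability, the estimator returns the number of sources with $NP_j^2\kappa>1$.*

*This remains true if the noise correlation matrix is any $\Sigma'\in\mathcal V$ with $\|\Sigma'-\Sigma\|=o_P(1)$, even one that depends on the steering vectors.*

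*Proof of Theorem 1:* See Appendix C.

For the converse, compare the scenario with all $r$ sources to the scenario with the first $r-1$. We call source $r$ *undetectable* if the former is contiguous to the latter: events whose probability tends to zero without the source also have probability tending to zero with it. Any estimator that is consistent without the source then misses it with high probability.

**Theorem 2.** *Assume (2), (3) and $\limsup NP_r^2\kappa<1$.*

*(a) There is a matrix $\Sigma'\in\mathcal V$, depending on $g_r$, with $\|\Sigma'-\Sigma\|_F=O_P(\sqrt{k/N})$, such that source $r$ is undetectable when the noise is $\Sigma'$ in its presence and $\Sigma$ in its absence.*

*(b) If $N/k^2\to\infty$, the source is also undetectable when, in both scenarios, the noise matrix $\Sigma'$ is drawn from the same suitable distribution on $\mathcal V$, independently of the steering vectors, with $\|\Sigma'-\Sigma\|=O_P(\sqrt{k/N})$.*

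*Proof of Theorem 2:* See Appendix D.

The noise perturbations in Theorem 2 are among those allowed in Theorem 1. The critical number of snapshots is therefore

$$N=\frac1{P^2\kappa},$$

and unlimited computation does not lower it.

If the noise is known up to scale, as in [1], then $d=1$ and (6) gives $\kappa\sim\operatorname{tr}\Sigma^{-2}$. The *price of robustness*, meaning the ratio of the two critical numbers of snapshots, is $\operatorname{tr}\Sigma^{-2}/\kappa$. By (6), it tends to one for every model with $o(k^2)$ parameters. When the true noise is white,

$$(1-d/k^2)^{-1/2}\le\text{price}\le(1-d/k^2)^{-1}. \tag{7}$$

### B. Unbalanced Arrays

Now let $R_n=D$ in (1) be diagonal, with entries in $[C^{-1},C]$. The estimator is given only the snapshots. Let $\Lambda$ be the smallest nonzero eigenvalue of $L$, and assume, in addition to (3), that

$$\frac N{p\log^4p}\to\infty,\qquad\frac{\Lambda}{Np}\to\infty. \tag{8}$$

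Put $\sigma^2=\|U^HDU\|$, which is at most the largest noise level, and

$$\gamma_j=N\Big(\frac{P_j}{\sigma^2}\Big)^2\Big(k-\frac pk\Big).$$

**Theorem 3.**

*(a) Let $\limsup p/k^2<1$. For every $L$ and $D$ as above, if all $\gamma_j\ge(1+2\varepsilon)^2$, then the blind estimator of Section III returns $q$ with high probability.*

*(b) Let the null space of $L$ be uniformly distributed, and let $p/k^2\to\alpha\in(0,\infty)$. Then $\sigma^2=\operatorname{tr}D/p+o_P(1)$. If $\limsup\gamma_r<1$, with $\sigma^2$ replaced by $\operatorname{tr}D/p$, then source $r$ is undetectable once the noise levels carry suitable i.i.d. Gaussian errors of standard deviation $O(\sqrt{p/N})$. This holds even if $L$ is revealed.*

*Proof of Theorem 3:* See Appendix E.

In the setting of (b), an array with known noise levels has threshold $N(P/\sigma^2)^2k=1$. Ignorance of the levels is thus equivalent to losing $p/k$ of the $k$ free dimensions, and

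$$\text{price}=\frac{k^2}{k^2-p}. \tag{9}$$

A typical array attains the upper bound in (7), so it is also the worst one.

The price diverges at $k^2=p$, which is the complex form of Ledermann's parameter-counting bound [15], [16]. For $\alpha\ge1$, part (b) applies to every bounded $\theta_r$. Although the model of [2] admits any $q<p$, beyond about $p-\sqrt p$ sources no constant multiple of the white-noise sample size is enough.

## III. A Search-Free Estimation Algorithm

Applying $\mathcal T$ to the sample correlation matrix cancels the unknown noise, as in covariance differencing [17]. Two difficulties remain. The first is that $\mathcal T$ does not preserve rank, so one source can produce several large eigenvalues. The next lemma shows that these follow a known pattern.

Let $c_1=\rho\ge c_2\ge\cdots$ list the eigenvalues of $\mathcal S$ and $\mathcal S'$ together, with multiplicity. Write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue and $x^+=\max(x,0)$.

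**Lemma 2.** *Let $\mathcal T,\mathcal S,\mathcal S'$ be formed from any Hermitian matrices $B_i$ with $\|\mathcal T\|\le C$. Put*

$$M=\frac1k\sum_j\theta_j\mathcal T(g_jg_j^H),$$

*and let $\mu_1\ge\mu_2\ge\cdots$ list the products $\theta_jc_s$. For every $\eta>0$ there is $c>0$ such that, for large $k$,*

$$\mathbb P\Big(\max_{i\le k}|\lambda_i(M)^+-\mu_i^+|>\eta\Big)\le e^{-ck}.$$

*Proof of Lemma 2:* See Appendix B.

The second difficulty is that the sampling error, after $\mathcal T$ is applied, is no longer unitarily invariant. We correct for this with the term $\mathcal S(I)/z$ below. This correction is the one used in the Bethe Hessian [18] and in the spectral method of [11].

The algorithm is as follows.

1. Let $\hat\Sigma$ be the sample correlation matrix of the first $N_0=\lceil\sqrt{kN}\rceil$ snapshots, which we call the pilot. Let $\hat R$ be that of the other $n=N-N_0$.
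2. Compute $\mathcal T$, $\mathcal S$, $\rho$ and the $c_s$ with $\hat\Sigma$ in place of $\Sigma$. Their definitions do not require $\hat\Sigma\in\mathcal V$. Put
$$Y=\sqrt{n/k}\;\mathcal T(\hat R),\qquad H(z)=zI+\mathcal S(I)/z-Y.$$
3. For $i=1,2,\dots$, let $\hat\mu_i$ be the supremum of those $z\ge\sqrt\rho$ at which $H(z)$ has at least $i$ negative eigenvalues. If there are none, put $\hat\mu_i=\sqrt\rho$.
4. Let $\hat\mu$ be the largest remaining entry of this list. If $\hat\mu\le(1+\varepsilon)\sqrt\rho$, stop and return the number of sources declared.
5. Otherwise declare a source with $\hat\theta=\hat\mu/\rho$. For each $s$ with $\hat\theta c_s>\sqrt\rho$, delete the remaining entry nearest to $\hat\theta c_s$. Return to step 4.

Step 3 is justified by the following lemma, which holds for arbitrary steering vectors.

**Lemma 3.** *Let $\mathcal T$ be formed from a deterministic $\hat\Sigma$ with eigenvalues in $[C^{-1},C]$, and let $\rho\ge C^{-1}$. Let $\hat R$ be the sample correlation matrix of $n$ independent $\mathcal{CN}(0,R)$ vectors, where $R=(1\pm o(1))\hat\Sigma$ and $n/(k\log^4k)\to\infty$. If $M=\mathbb EY$ satisfies $\|M\|_F\le C$, then*

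$$\max_{i\le k}\big|\hat\mu_i-\max(\lambda_i(M),\sqrt\rho)\big|\to0\quad\text{in probability.}$$

*Proof of Lemma 3:* See Appendix C.

The *blind estimator* for model (1) changes only step 1. Let $\hat R_0$ be the sample correlation matrix of $N_0=\lceil\sqrt{pN}\rceil$ pilot snapshots. Let $\hat q_0$ count its eigenvalues that exceed $N$ times the smallest one, and let $\hat U$ hold the remaining eigenvectors. With $S_x=\sum_{t>N_0}x(t)x(t)^H$ and $n=N-N_0-\hat q_0$, use

$$\hat\Sigma=\hat U^H\hat R_0\hat U,\qquad\hat R=\frac1n(\hat U^HS_x^{-1}\hat U)^{-1},\qquad\mathcal V=\{\hat U^H\Delta\hat U:\Delta\text{ real diagonal}\}.$$

Then add $\hat q_0$ to the final count.

The number of negative eigenvalues of $H(z)$ changes only at real eigenvalues of

$$\begin{pmatrix}Y&-\mathcal S(I)\\ I&0\end{pmatrix}.$$

The whole procedure is therefore a fixed sequence of matrix computations. With eigendecompositions counted at cubic cost, a direct implementation takes $O(Np^2+k^6)$ operations when $p\le k^2$.

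## IV. Examples

The values below follow from the limiting formulas and are not simulation results. The true noise is white, with $\Sigma=I$.

First consider an unbalanced array with $p=400$. Formula (9) gives the following prices.

| Strong sources $q_0$ | 300 | 360 | 375 | 379 | 380 |
|---|---|---|---|---|---|
| Price | 1.04 | 1.33 | 2.78 | 10.8 | unbounded |

Protection against unequal noise levels is nearly free until the array is heavily loaded.

Next let $q_0=0$, and allow unknown noise correlations between specified pairs of sensors, as in [16]. Let $\Gamma$ be the adjacency matrix of the pairs whose noises are known to be uncorrelated. Then $k\mathcal S(X)$ is diagonal, with entries $\sum_b\Gamma_{ab}X_{bb}$, so

$$\kappa=\lambda_1(\Gamma).$$

Three cases are of interest.

- For $m$ equal subarrays with arbitrary noise inside each, the price is $m/(m-1)$.
- For two subarrays of sizes $k_1$ and $k_2$, we get $\kappa=\sqrt{k_1k_2}$. This agrees with the canonical correlation threshold of [8] when $N\gg k$.
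- If $\Gamma$ is one large clique together with isolated vertices, the lower bound in (7) is attained asymptotically.

Finally, suppose the noise correlation matrix is known only to be real, as for an ambient field that is equally strong in opposite directions. Then $k\mathcal S(X)=\frac12(\operatorname{tr}(X)I-X^T)$ and $\kappa=(k-1)/2$. The price is two.

## V. Summary and Concluding Remarks

For every linear noise model, the single number (4) determines how many snapshots are needed to count weak sources, and a spectral estimator attains this limit. For unbalanced arrays, the unavoidable part of the loss observed in [2] is asymptotically the factor $k^2/(k^2-p)$.

Two regimes are not covered. One is $N$ comparable to $k$. The other is that of sources with unknown steering vectors whose powers lie between the weak scale in (3) and the strong scale in (8). Sources with known steering vectors can be nulled whatever their powers, and Theorem 1 then applies directly.

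## Appendix A: Proof of Lemma 1

Until the last paragraph, the $B_i$ may be any Hermitian matrices. Let $\rho_+$ be the maximum of $\langle K,\mathcal SK\rangle$ over $K\succeq0$ with $\|K\|_F=1$.

We use Haagerup's Cauchy–Schwarz argument [19]. By the singular value decomposition, any $K$ with $\|K\|_F=1$ can be written as $K=XZ$ with $\|XX^H\|_F=\|Z^HZ\|_F=1$. For $\tilde B_i=B_i$, and also for $\tilde B_i=B_i^T$,

$$\Big|\sum_i\operatorname{tr}(K^HB_iK\tilde B_i)\Big|\le\Big(\sum_i\|X^HB_iX\|_F^2\Big)^{1/2}\Big(\sum_i\|Z\tilde B_iZ^H\|_F^2\Big)^{1/2}\le k\rho_+.$$

Hence $\rho=\rho_+$ and $\|\mathcal S'\|\le\rho$. Since $\mathcal S$ is linear in $\mathcal T$, and $\langle K,\mathcal SK\rangle\ge0$ for $K\succeq0$, the number $\rho=\rho(\mathcal T)$ is increasing in $\mathcal T$.

Define the tensor

$$T_{abcd}=\frac1k\sum_i(B_i)_{ab}(B_i)_{cd}.$$

A *flattening* is the matrix obtained by dividing its indices between rows and columns. The flattening $(ad|bc)$ is $\mathcal S$, and $(ac|bd)$ is $\mathcal S'$. Therefore

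$$\|\mathcal S\|_F=\|\mathcal S'\|_F=\|\mathcal T\|_F/k\le\|\mathcal T\|. \tag{10}$$

By linearity, (10) also holds for differences of such maps.

Contracting the index $a$ with $x^H$, for a unit vector $x$, gives a tensor of squared norm $k^{-2}\sum_b\|\mathcal T(e_bx^H)\|_F^2\le\|\mathcal T\|^2/k$. By Hermitian symmetry, the same bound holds for the index $b$. Thus

$$\|T\|_{(a|bcd)},\ \|T\|_{(b|acd)}\le\frac{\|\mathcal T\|}{\sqrt k},\qquad\|\mathcal S(X)\|,\ \|\mathcal S'(X)\|\le\frac{\|\mathcal T\|\,\|X\|_F}{\sqrt k}. \tag{11}$$

It remains to prove (6). By (5), $\mathcal T$ lies between $\|\Sigma\|^{-2}$ and $\|\Sigma^{-1}\|^2$ times the orthogonal projector onto $\mathcal V^\perp$. The choice $K=I/\sqrt k$ gives $\rho\ge\operatorname{tr}\mathcal T/k^2$, which yields the first lower bound. The first upper bound follows from (10). For $\mathcal V=\{0\}$, the map is $\mathcal T_0(X)=\Sigma^{-1}X\Sigma^{-1}$, and $k\mathcal S_0(X)=\Sigma^{-1}\operatorname{tr}(\Sigma^{-1}X)$ has norm $\operatorname{tr}\Sigma^{-2}$. The difference $\mathcal T_0-\mathcal T\succeq0$ has rank $d$ and norm at most $\|\Sigma^{-1}\|^2$. Monotonicity and (10) give the remaining bounds. ∎

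## Appendix B: Proof of Lemma 2

For a tensor $f$, write $f(x,y)_{ab}=\sum_{c,d}f_{abcd}\bar x_cy_d$. Then $T(g,g)=\mathcal T(gg^H)/k$.

Put $\delta=k^{-1/8}$. Let $h$ be the tensor obtained by keeping only the eigenvalues of $\mathcal S$ whose modulus exceeds $\delta$, and define $h'$ from $\mathcal S'$ in the same way. If $K_s$ are corresponding orthonormal eigenmatrices, then

$$h(g,g)=\sum_{s\text{ from }\mathcal S}c_s(K_sg)(K_sg)^H,\qquad h'(g,g)=\sum_{s\text{ from }\mathcal S'}c_s(K_s\bar g)(K_s\bar g)^H.$$

By (10), these sums have $O(\delta^{-2})$ terms. By (11), $\|K_s\|\le C/(|c_s|\sqrt k)$, and hence

$$\sum_s|c_s|\,\|K_s\|^2=O(\delta^{-3}/k). \tag{12}$$

Consider all the vectors $K_sg_j$ and $K_s\bar g_j$ that occur in these sums. Their Gram matrix has mean $I$, because $\mathbb Eg_jg_j^T=0$. Each entry has variance at most $2\max\|K_s^HK_{s'}\|_F^2=O(\delta^{-2}/k)$. The Gram matrix is therefore $I+O_P(\delta^{-3}k^{-1/2})=I+o_P(1)$ in norm. It follows that the nonzero eigenvalues of $\sum_j\theta_j(h+h')(g_j,g_j)$ are within $o_P(1)$ of the retained products $\theta_jc_s$.

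We next show that the remainder $f=T-h-h'$ satisfies $\|f(g,g)\|=o_P(1)$. We have $\|f\|_F=O(1)$, and its flattenings are bounded as follows.

- In the flattening $(ad|bc)$, the tensor $T-h$ has norm at most $\delta$. Each term of $h'$ becomes a Kronecker product, up to a permutation, of norm $|c_s|\|K_s\|^2$. By (12), $f$ has norm $O(\delta)$.
- The same holds for $(ac|bd)$, with the roles of $h$ and $h'$ exchanged.
- The tensor $h$ arises from $T$ by an orthogonal projection on the index pair $(b,c)$, or equally on $(a,d)$. The analogous statement holds for $h'$. By (11), the flattenings $(a|bcd)$ and $(b|acd)$ of $f$ have norm $O(k^{-1/2})$.

Let $\|X\|_4^4=\operatorname{tr}(XX^H)^2$. For independent standard complex Gaussians $x_c$, Wick's formula gives

$$\mathbb E\Big\|\sum_cx_cA_c\Big\|_4^4=\operatorname{tr}\Big(\sum_cA_cA_c^H\Big)^2+\operatorname{tr}\Big(\sum_cA_c^HA_c\Big)^2.$$

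We apply this twice, as in the iterated Khintchine inequality [20]. For independent standard $x,y$, it shows that $\mathbb E\|f(x,y)\|_4^4$ is the sum of $\|\cdot\|_4^4$ over the four flattenings above. Since $\|X\|_4^4\le\|X\|^2\|X\|_F^2$, this sum is $O(\delta^2)$.

The vectors $g=(x+y)/\sqrt2$ and $g'=(x-y)/\sqrt2$ are independent, and

$$f(g,g)-f(g',g')=f(x,y)+f(y,x).$$

Jensen's inequality now gives $\mathbb E\|f(g,g)-\mathbb Ef(g,g)\|_4^4=O(\delta^2)$. The mean is $\mathcal T(I)/k-\sum_sc_sK_sK_s^H$, which tends to zero in norm by (12).

By Weyl's inequality, the maximum in the lemma tends to zero in probability. On the set where all $\|g_j\|^2\le4k$, it is an $O(k^{-1/2})$-Lipschitz function of the $g_j$. The complement of that set has exponentially small probability. Gaussian concentration, applied to a Lipschitz extension, gives the stated bound. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 1

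We use the following known result. It combines the universality theorem of [21], the two-sided bound for Gaussian matrices of [13], and Lehner's formula [22]. Its use for locating outliers follows [13].

**Fact.** *Let $W$ be a sum of independent, centered, Hermitian $k\times k$ matrices whose norms are bounded by a deterministic $o(\log^{-2}k)$. Suppose that $\|\mathbb EW^2\|=O(1)$ and $\sup_{\|X\|_F\le1}\mathbb E|\langle X,W\rangle|^2=o(\log^{-3}k)$. Then, for deterministic Hermitian $A$,*

$$\lambda_1(A+W)=\inf_{Z\succ0}\lambda_1\big(Z^{-1}+A+\mathbb E[WZW]\big)+o_P(1).$$

**Proof of Lemma 3.** By passing to subsequences, we may assume that $\rho$ converges. Put $W=Y-M$. For Hermitian $X$,

$$\mathbb E\langle X,W\rangle^2=k^{-1}\|R^{1/2}\mathcal T(X)R^{1/2}\|_F^2=(1\pm o(1))\,k^{-1}\langle X,\mathcal TX\rangle. \tag{13}$$

Hence $\mathbb E[WZW]=(1\pm o(1))\mathcal S(Z)$ for all $Z\succeq0$. By (11), $\|\mathbb EW^2\|=O(1)$.

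To bound the summands of $W$, condition each whitened snapshot on having squared norm at most $10(k+\log n)$. The excluded event has probability at most $n^{-5}e^{-4k}$ per snapshot. Conditioning preserves unitary invariance and changes the radial moments by factors $1+O(n^{-3})$. It therefore preserves (13) and shifts the mean by $o(1)$. The centered summands now have norm $O((k+\log n)/\sqrt{nk})=o(\log^{-2}k)$.

For bounded $A$, every nearly optimal $Z$ in the Fact has $\|\mathcal S(Z)\|=O(1)$. We may thus replace $\mathbb E[WZW]$ by $\mathcal S(Z)$:

$$\lambda_1(A+W)=\inf_{Z\succ0}\lambda_1\big(Z^{-1}+A+\mathcal S(Z)\big)+o_P(1). \tag{14}$$

Fix $z>\lim\sqrt\rho$ and a deterministic unit vector $x$. Put

$$H_0=zI+\mathcal S(I)/z-W,\qquad K=\sum_{m\ge0}z^{-2m}\mathcal S^m(I).$$

By (11), $\|\mathcal S^m(I)\|\le C\rho^{m-1}$ for $m\ge1$. Hence $I\preceq K\preceq CI$ and $z^2K-\mathcal S(K)=z^2I$. We apply (14) with $A=txx^H-\mathcal S(I)/z$.

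*The case $0\le t<z$.* Let $Z_0=I/z+\eta K$, with $\eta>0$ small and fixed. Since $Z_0^{-1}\preceq zI-\eta z^2K+\eta^2z^3K^2$,

$$Z_0^{-1}+\mathcal S(Z_0)-\mathcal S(I)/z\preceq(z-\eta z^2/2)I.$$

For small $\eta$, the matrix $Z=(Z_0^{-1}-txx^H)^{-1}$ is positive definite and differs from $Z_0$ by a bounded matrix of rank at most one. By (11), $\|\mathcal S(Z-Z_0)\|\to0$. Thus (14) gives

$$H_0-txx^H\succeq(\eta z^2/4)I\quad\text{with high probability.} \tag{15}$$

*The case $t>z$.* Suppose that some $Z=I/z+F\succ0$ satisfies

$$Z^{-1}+txx^H+\mathcal S(F)\preceq(z+\eta)I.$$

Since $Z^{-1}\succeq zI-z^2F$, we get $z^2F-\mathcal S(F)\succeq-\eta I$. The map $(z^2-\mathcal S)^{-1}$ preserves positive semidefiniteness, so $F\succeq-\eta z^{-2}K$ and $\mathcal S(F)\succeq-\eta(K-I)$. Substituting this back gives $t\le z+\eta\|K\|$, which is false for small $\eta$. The infimum in (14) is therefore at least $z+\eta$. Hence $H_0-txx^H$ has a negative eigenvalue with high probability.

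When $H_0\succ0$, the matrix $H_0-txx^H$ is positive definite exactly when $t\,x^HH_0^{-1}x<1$. The two cases therefore show that $x^HH_0^{-1}x\to1/z$ in probability. By polarization, $Q^HH_0^{-1}Q\to I/z$ for every deterministic $Q$ with a bounded number of orthonormal columns.

Since $\|M\|_F\le C$, the matrix $M$ is within any fixed operator-norm distance of a matrix of bounded rank. Together with (15) for $t=0$, this gives

$$\max_i\big|\lambda_i(H_0^{-1/2}MH_0^{-1/2})-\lambda_i(M)/z\big|=o_P(1). \tag{16}$$

The constants above are uniform for $z$ in compact subsets of $(\lim\sqrt\rho,\infty)$, and $H_0$ is Lipschitz in $z$ there. A finite grid makes (15) with $t=0$, and (16), uniform on such sets.

The number of negative eigenvalues of $H(z)=H_0-M$ equals the number of eigenvalues of $H_0^{-1/2}MH_0^{-1/2}$ above one. Also, $H(z)\succ0$ for positive $z>\lambda_1(Y)$, and $\lambda_1(Y)$ is bounded with high probability by (14). The lemma follows. ∎

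**Proof of Theorem 1.** We have $\|R-\Sigma\|=o_P(1)$ and $N_0/k\to\infty$, so $\|\hat\Sigma-\Sigma\|=o_P(1)$. By (5), the estimated map $\mathcal T$ is within $o_P(1)$ of the true one. By (10), the same holds for $\rho$ and all the $c_s$.

The estimated map annihilates $\mathcal V$, and $n/N\to1$. Given the pilot and the correlation matrix $R$, the mean of $Y$ is therefore the matrix $M$ of Lemma 2, up to $o_P(1)$ in Frobenius norm. By Lemmas 2 and 3, the list $(\hat\mu_i)$ is within $o_P(1)$ of the *ideal list*, which consists of the numbers $\max(\theta_jc_s,\sqrt\rho)$ padded with copies of $\sqrt\rho$.

Suppose the two lists can be matched with errors at most $\eta$. Delete an entry $a$ from the ideal list. From the computed list, delete the entry nearest to some $\hat a$ with $|\hat a-a|\le\eta$. The deleted entries differ by at most $3\eta$. Pairing their former partners gives a matching with errors at most $5\eta$.

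By (10), only boundedly many indices $s$ matter in each round, and deleting a padding entry changes nothing. The errors therefore remain $o_P(1)$ through $r$ rounds. In each round, the largest ideal entry is $\max(\theta\rho,\sqrt\rho)$, where $\theta$ belongs to the strongest remaining source; it is $\sqrt\rho$ if no source remains. If $\theta\sqrt\rho\ge1+2\varepsilon$, the algorithm declares that source and removes its entries. Otherwise it stops. ∎

## Appendix D: Proof of Theorem 2

We bound a truncated second moment of the likelihood ratio, as in [23]. Below, $v$ and $v'$ are independent $\mathcal{CN}(0,I/k)$ vectors.

**Lemma 4.** *Let $\mathcal U$ and $\mathcal B$ be linear maps on Hermitian matrices, of norm at most $C$, with $\mathcal U$ self-adjoint. Let $\theta\le C$, let $\gamma\in(0,1)$ be fixed, and let $\eta_k\to0$. Suppose that every $v$ in a set $\mathcal G$ satisfies $\|v\|\le2$ and $\theta^2\lambda_1(\mathcal U(vv^H))\le1-\gamma$. Then, uniformly over these choices,*

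$$\mathbb E\Big[1_{v,v'\in\mathcal G}\exp\big(k\theta^2v'^H\mathcal U(vv^H)v'+\eta_kk\|\mathcal B(vv^H)\mathcal B(v'v'^H)\|_F^2\big)\Big]=O(1).$$

*Proof of Lemma 4:* Choose $b>1$ with $b(1-\gamma)<1$. By Hölder's inequality, it suffices to treat the two terms separately, with the first multiplied by $b$ and the second by a constant.

For $v\in\mathcal G$, put $F=b\theta^2\mathcal U(vv^H)$. Then

$$\mathbb E_{v'}e^{kv'^HFv'}=\det(I-F)^{-1}\le\exp(\operatorname{tr}F+C\|F\|_F^2).$$

Here $\|F\|_F=O(1)$ and $\operatorname{tr}F=b\theta^2v^H\mathcal U(I)v$. The mean of $e^{\operatorname{tr}F}$ over all $v$ is $\det(I-b\theta^2\mathcal U(I)/k)^{-1}$. This is bounded, because $\mathcal U(I)/k$ has bounded trace and Frobenius norm $O(k^{-1/2})$.

For the second term, fix $v\in\mathcal G$ and put $E=\mathcal B(vv^H)$ and $\phi(v')=\|E\mathcal B(v'v'^H)\|_F$. The entries of $v'v'^H-I/k$ are uncorrelated, with variance $k^{-2}$. The map $X\mapsto E\mathcal B(X)$ has operator norm $O(1)$ and Frobenius norm $O(\sqrt k)$. Hence $\mathbb E\phi^2=O(1/k)$.

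Composing $\phi$ with the projection onto the ball $\|v'\|\le2$ does not increase it, and makes it $O(1)$-Lipschitz. By Gaussian concentration, $\sqrt k\,\phi$ has uniformly sub-Gaussian tails on that ball. Since $\eta_k\to0$, the second expectation is bounded as well. ∎

For both parts of the theorem, condition on $g_1,\dots,g_{r-1}$, assuming their squared norms are at most $4k$. Put

$$R_0=\Sigma+\sum_{j<r}P_jg_jg_j^H,\qquad v=g_r/\sqrt k,\qquad\theta=\theta_r,\qquad\omega=\theta\sqrt{k/N}.$$

Then $\|R_0-\Sigma\|\to0$, and source $r$ contributes $\omega vv^H$.

**Part (a).** Let $\mathcal A(X)=\Sigma\mathcal T(X)\Sigma$. The matrix $X-\mathcal A(X)$ is orthogonal to every $B_i$, so it lies in $\mathcal V$. Take

$$\Sigma'=\Sigma-\omega\big(vv^H-\mathcal A(vv^H)\big)$$

when $\|v\|\le2$, and $\Sigma'=\Sigma$ otherwise. In the first case, the data have correlation matrix $R_0+\omega\mathcal A(vv^H)$.

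Put $\mathcal B(X)=R_0^{-1/2}\mathcal A(X)R_0^{-1/2}$, so that $\|\mathcal B^*\mathcal B-\mathcal T\|\to0$. For small fixed $\gamma$, Lemma 2 shows that

$$\mathcal G=\{v:\|v\|\le2,\ \theta^2\lambda_1(\mathcal T(vv^H))\le1-2\gamma\}$$

has probability tending to one.

Let $\ell_v$ be the likelihood ratio given $v$, and put $E=\mathcal B(vv^H)$ and $E'=\mathcal B(v'v'^H)$. The subscripts $0$ and $1$ refer to the scenarios without and with the source. For $v,v'\in\mathcal G$, Gaussian integration gives

$$\mathbb E_0\ell_v\ell_{v'}=\det(I-\omega^2EE')^{-N}\le\exp\big(k\theta^2\operatorname{tr}EE'+k\theta^2\omega^2\|EE'\|_F^2\big). \tag{17}$$

By Lemma 4 with $\mathcal U=\mathcal B^*\mathcal B$, the truncated mixture $\mathbb E_v[1_{\mathcal G}\ell_v]$ has bounded second moment. Every event $\mathcal E$ therefore satisfies

$$\mathbb P_1(\mathcal E)\le\mathbb P(\mathcal G^c)+C\,\mathbb P_0(\mathcal E)^{1/2}.$$

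Averaging over the other steering vectors proves (a).

**Part (b).** We prove a more general statement, which is also needed for Theorem 3.

**Lemma 5.** *Let $N/k^2\to\infty$. Let $J$ be a linear map from $\mathbb R^m$ to Hermitian matrices, let $\xi$ be standard Gaussian, and suppose that $\|J\xi\|/\sqrt N=o_P(1)$. Let $\mathcal T_J$ be the inverse of the map $X\mapsto\Sigma X\Sigma+JJ^*X$. If $\limsup\theta^2\rho(\mathcal T_J)<1$, then source $r$ is undetectable when the noise matrix in both scenarios is $\Sigma+J\xi/\sqrt N$.*

On the vanishing event that this matrix is not positive definite, it may be replaced by $\Sigma$.

*Proof of Lemma 5:* Define $\mathcal A$ and $\mathcal G$ as in part (a), with $\mathcal T_J$ in place of $\mathcal T$. Put $s_v=\omega\sqrt NJ^*\mathcal T_J(vv^H)$, so that

$$\omega vv^H=\omega\mathcal A(vv^H)+Js_v/\sqrt N.$$

We reveal to the estimator the vector $\xi'=\xi$ when the source is absent, and $\xi'=\xi+s_v$ when it is present. Given $\xi'$, the correlation matrix is $R_{\xi'}=R_0+J\xi'/\sqrt N$ without the source, and $R_{\xi'}+\omega\mathcal A(vv^H)$ with it.

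Restrict attention to $v\in\mathcal G$ and $\|J\xi'\|\le\eta_k\sqrt N$, where $\eta_k\to0$ slowly. These restrictions hold with high probability in both scenarios.

In the second moment, the two density ratios for $\xi'$ produce the factor $e^{\langle s_v,s_{v'}\rangle}$ and replace $\xi'$ by $\xi+s_v+s_{v'}$, with $\xi$ standard and independent of $v,v'$. After this substitution,

$$\|R_{\xi'}-R_\xi\|_F=O(\omega),\qquad\|R_\xi-\Sigma\|=o(1),$$

uniformly on the restricted set.

Fix $\xi$, and define $\mathcal B,E,E'$ with $R_\xi$ in place of $R_0$. The factor from the snapshots is the determinant in (17), with $EE'$ replaced by $(I+Z)E(I+Z)E'$ for some $Z$ with $\|Z\|_F=O(\omega)$. Its logarithm is at most

$$k\theta^2\operatorname{tr}EE'+Ck\omega\|EE'\|_F+Ck\omega^2.$$

Since $\omega\sqrt k\to0$, the last two terms are $o(1)(1+k\|EE'\|_F^2)$. Adding $\langle s_v,s_{v'}\rangle$ to the first term gives the quadratic form in Lemma 4, with

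$$\mathcal U=\mathcal B^*\mathcal B+\mathcal T_JJJ^*\mathcal T_J=\mathcal T_J+o(1).$$

Lemma 4 bounds the second moment uniformly in $\xi$, and contiguity follows as in part (a). ∎

To obtain (b), let $V_i$ be an orthonormal basis of $\Sigma^{-1/2}\mathcal V\Sigma^{-1/2}$, and put

$$J\xi=\sqrt\tau\,\Sigma^{1/2}\Big(\sum_i\xi_iV_i\Big)\Sigma^{1/2}.$$

The sum in parentheses is a conditional expectation of a standard Gaussian Hermitian matrix, so $\mathbb E\|J\xi\|=O(\sqrt{\tau k})$. Also, $\|\mathcal T_J-\mathcal T\|\le C/\tau$. By (10), Lemma 5 applies for a sufficiently large constant $\tau$. ∎

## Appendix E: Proof of Theorem 3

Write $R'=R_x-L$, so that $\operatorname{tr}R'=O_P(p)$.

**Part (a).** Since $N_0/p\to\infty$, we have $\hat R_0=(1\pm o_P(1))R_x$. The largest $q_0$ eigenvalues of $R_x$ are at least $\Lambda$. The others lie between $C^{-1}$ and $\|U^HR'U\|=\sigma^2+o_P(1)$. Hence $\hat q_0=q_0$ with high probability, and

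$$(2C)^{-1}I\preceq\hat\Sigma\preceq(\sigma^2+o_P(1))I.$$

By (6), the computed $\rho$ is at least $\sigma^{-4}(1-p/k^2)-o_P(1)$. Every weak source therefore has $\theta_j\sqrt\rho\ge1+2\varepsilon-o_P(1)$.

Given the pilot and the steering vectors, $n\hat R$ is a Schur complement of a Wishart matrix. It is therefore Wishart with $n$ degrees of freedom and parameter

$$\tilde R=(\hat U^HR_x^{-1}\hat U)^{-1}=(1\pm o_P(1))\hat\Sigma.$$

This parameter is the minimum, in the semidefinite order, of $V^HR_xV$ subject to $\hat U^HV=I$. Let $V_*$ be the minimizer, put $V_0=U(\hat U^HU)^{-1}$, and let $\Pi=I-UU^H$.

Because $\Lambda\Pi\preceq R_x$, both $\|\Pi\hat U\|$ and $\|\Pi V_*\|$ are $O_P(\Lambda^{-1/2})$, while $\Pi V_0=0$. With high probability, $\|x\|\le2\|\Pi x\|$ for all $x$ orthogonal to the columns of $\hat U$. Hence $V_*$ and $V_0$ are both within $O_P(\Lambda^{-1/2})$ of $\hat U$. Since

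$$V_*^HR'V_*\preceq\tilde R\preceq V_0^HR'V_0,\qquad\|R'^{1/2}\hat U\|=O_P(1),$$

we obtain

$$\|\tilde R-\hat U^HR'\hat U\|=O_P(\sqrt{p/\Lambda})=o_P(N^{-1/2}).$$

The conditional mean of $Y$ is thus the matrix $M$ of Lemma 2 with $g_j=\hat U^Ha_j$, up to $o_P(1)$ in Frobenius norm.

These $g_j$ are not independent of the computed map $\mathcal T$. To handle this, let $\mathbb P$ be the joint law of the pilot and the $a_j$. Let $\mathbb Q$ be their law when the weak sources are switched off during the pilot. Let $\mathcal E$ be the event that $\hat q_0=q_0$ and $\hat\Sigma\succeq(2C)^{-1}I$, but that the discrepancy in Lemma 2 exceeds $\eta$ or some $\|g_j\|^2>4k$.

Under $\mathbb Q$, the $g_j$ are standard and independent of the pilot, so $\mathbb Q(\mathcal E)\le e^{-ck}$. Since $\operatorname{tr}(L+D)^{-1}=O(k)$,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le N_0\,\mathbb E\Big(\sum_jP_ja_j^H(L+D)^{-1}a_j\Big)^2=O(kN_0/N)=o(k).$$

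The data processing inequality gives $\mathbb P(\mathcal E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/(ck)\to0$. Lemma 3 and the deletion argument of Appendix C now show that exactly $r$ weak sources are declared.

**Part (b).** We first reduce (1) to (2). Compare $R_x$ with $L+U(U^HR'U)U^H$. After whitening by the latter, their difference has squared Frobenius norm $O(\operatorname{tr}R'/\Lambda)$. The divergence between the laws of the $N$ snapshots is therefore $O_P(Np/\Lambda)\to0$.

Under the second law, the components in the range of $L$ are independent of $y(t)$ and have the same distribution in both scenarios. It suffices to prove undetectability in (2), with $U$ known.

Scale so that $\operatorname{tr}D/p=1$. Write

$$U^H=p^{-1/2}\Omega G,\qquad\Omega=(GG^H/p)^{-1/2},$$

where $G$ is a standard complex Gaussian $k\times p$ matrix. Since $k/p\to0$, both $\Omega$ and $\Sigma=U^HDU$ equal $I+o_P(1)$. This proves the claim about $\sigma^2$.

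Let $u_j$ be the columns of $U^H$. We will apply Lemma 5 with

$$J\xi=\sqrt\tau\,\frac pk\sum_{j=1}^p\xi_ju_ju_j^H.$$

This adds to each noise level an independent error of standard deviation $(p/k)\sqrt{\tau/N}=O(\sqrt{p/N})$. By (8), the largest error tends to zero and $N/k^2\to\infty$. It remains to bound $\rho(\mathcal T_J)$.

Let $v_j$ be the normalized columns of $G$; they are independent and uniform on the unit sphere. Put

$$X_j=v_jv_j^H,\qquad J_0\xi=\sum_j\xi_jX_j,\qquad\mathcal R=(\mathrm{Id}+\tau J_0J_0^*)^{-1}.$$

Uniformly in $j$, we have $(p/k)u_ju_j^H=(1+o_P(1))\Omega X_j\Omega$. Let $\mathcal O$ be the map $X\mapsto\Omega X\Omega$. Then

$$\mathcal T_J^{-1}=(1\pm o_P(1))\,\mathcal O\mathcal R^{-1}\mathcal O,$$

so $\|\mathcal T_J-\mathcal R\|=o_P(1)$. By (10), it is enough to bound $\rho(\mathcal R)$.

*Concentration.* Since $\|\mathcal RJ_0\|\le1/(2\sqrt\tau)$, the map $(v_j)\mapsto\mathcal R$ is $2\sqrt\tau$-Lipschitz in Frobenius norm. Let $\mathcal S_{\mathcal R}$ be the map $\mathcal S$ associated with $\mathcal R$. For Hermitian $K$ with $\|K\|_F=1$, (10) shows that $\langle K,\mathcal S_{\mathcal R}K\rangle$ is $(2\sqrt\tau/k)$-Lipschitz.

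By concentration on a product of spheres, this quantity deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2k^3/\tau}$. A union bound over a net of $9^{k^2}$ matrices gives

$$\rho(\mathcal R)=\rho(\mathbb E\mathcal R)+o_P(1).$$

By unitary invariance, $\mathbb E\mathcal R$ is a multiple of the identity plus a rank-one map of norm at most one. Since $\rho(\mathrm{Id})=1$, (10) gives

$$\rho(\mathbb E\mathcal R)=\mathbb Em+o(1),\qquad m:=\operatorname{tr}\mathcal R/k^2.$$

*The trace.* Let $\mathcal R_j$ be formed without $X_j$, and put $\beta_j=\langle X_j,\mathcal R_jX_j\rangle$. The Sherman–Morrison formula gives

$$k^2(1-m)=\sum_{j=1}^p\frac{\tau\beta_j}{1+\tau\beta_j}.$$

Given $\mathcal R_j$, the variable $\beta_j$ is a $4$-Lipschitz function of $v_j$ with mean

$$\frac{\operatorname{tr}\mathcal R_j+\langle I,\mathcal R_jI\rangle}{k(k+1)}=m+O(1/k).$$

Hence $\mathbb E|\beta_j-m|\to0$, and

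$$m=1-\alpha+\frac{\alpha}{1+\tau m}+o_P(1).$$

This implies $m\le(1-\alpha)^++\sqrt{\alpha/\tau}+o_P(1)$. Since $0\le m\le1$, we conclude that

$$\rho(\mathcal T_J)\le(1-\alpha)^++\sqrt{\alpha/\tau}+o_P(1).$$

The hypothesis gives $\limsup\theta_r^2(1-\alpha)^+<1$, and $\theta_r$ is bounded. For a sufficiently large constant $\tau$, Lemma 5 therefore applies outside a set of $U$ of vanishing probability. ∎
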